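# PITMAN–YOR LIMITS FOR POSTERIOR DISTRIBUTIONS IN MISSPECIFIED OSCILLATING MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study misspecified posterior distributions for independent and identically distributed data when the prior masses of small cells are summable at all powers above some α ∈ [0,1). If the prior charges densities at finite Kullback–Leibler divergence from the truth, the posterior accumulates on a non-empty compact set of Young measures, defined through a power mean of order α. We then treat smooth oscillating models with bounded log-densities and a power-law prior on the frequency. Suppose the best power mean fits better than the model itself, as it does whenever no Kullback–Leibler minimizer exists. Under identifiability and regularity conditions, the ranked posterior probabilities then converge in law to the Poisson–Dirichlet distribution with parameters (α, 0). If the optimum is also unique and nondegenerate, the Bernstein–von Mises limit is replaced by a Pitman–Yor mixture of normals.

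*Key words and phrases:* Bernstein–von Mises theorem, misspecified model, Pitman–Yor process, prior summability, Young measure.

## 1. Introduction

The subject of this paper is the limit of a misspecified posterior distribution that does not settle on a Kullback–Leibler projection. Conditions under which it does settle go back to Berk (1966); see also Kleijn and van der Vaart (2006), Shalizi (2009), and Ramamoorthi, Sriram, and Martin (2015). In regular parametric models the limit is then normal (Kleijn and van der Vaart (2012)).

De Blasi and Walker (2013) allow the set $\mathcal F_1$ of projections to be empty. They show that if $\sum_j\Pi(B_j)^\alpha<\infty$ for a fine covering $(B_j)$ of the model, then the posterior discards densities whose α-divergence from the truth is too large. To reach the Kullback–Leibler divergence they impose this for every small α, although a single $\alpha<1$ suffices in a well-specified model (Walker, Lijoi, and Prünster (2005)). Two questions remain. Where does the posterior go when $\mathcal F_1$ is empty? And when summability stops at a positive α, does that number appear in the limit?

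We give two answers. The first, Theorem 1, holds for any such prior that charges densities at finite divergence. Rapidly oscillating densities have limits which attach a distribution of values, rather than one value, to each sample point. The posterior can accumulate at such a limit only if the *power mean of order* α of these values fits at least as well as the model. Theorem 4 shows that when log-likelihood ratios are bounded, every limit that fits strictly better is attained by some prior with the same exponent.

The second answer, our main result, is a limit law. It concerns smooth models with bounded log-densities, indexed by a frequency $j$ and a Euclidean parameter $t$, with prior mass of order $j^{-1/\alpha}$ on $j$. If the best power mean fits worse than the model, the classical conclusion holds. If it fits better, and identifiability and regularity conditions hold, then $t$ goes to the optimum of the power mean, $j$ grows exponentially, and the ranked posterior probabilities have a Poisson–Dirichlet limit (Theorem 2). At a unique nondegenerate optimum, the rescaled posterior of $t$ converges to a Pitman–Yor mixture of normals (Theorem 3). Thus the summability exponent of the prior, the order of the mean, and the discount parameter of the limit are the same number. In these models an empty $\mathcal F_1$ always makes the power mean fit better. So does ordinary overdispersion, once it is large enough, in two regression examples.

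Inconsistency under misspecification is known from Grünwald and Langford (2007), whose construction is the closest ancestor of our first example, and from Grünwald and van Ommen (2017). Zhu and Srebro (2025) find the worst-case limiting error of related penalized classifiers, and Mildner (2026) studies concentration of Gibbs posteriors when the infimum of the risk need not be attained. To our knowledge, no limit law for the posterior was available in the regime treated here. The idea of enlarging a model by limits of oscillating densities appears, for weak limits and well-specified models, in Bariletto, Flores, and Walker (2025).

The mechanism is that of the random energy model of Derrida (1981) and Ruelle (1987), where power means and Poisson–Dirichlet weights are classical; see also Ruzmaikina and Aizenman (2005). Ben Arous, Gayrard, and Kuptsov (2006) and Concetti and Franchini (2026) obtain such weights for dependent energies on randomly thinned sets of configurations, and we follow the former in using factorial moments. A statistical model cannot be thinned, and the likelihoods at frequencies $j$, $2j$, $j'$ and $j+j'$ are strongly dependent. Lemma 4 deals with this dependence.

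Section 2 contains notation and assumptions, Section 3 the theorems, and Section 4 three examples. Section 5 discusses limitations, and the lemmas are proved in the Appendix.

## 2. Notation and Preliminary Results

Let $X_1,X_2,\ldots$ be independent observations in a Polish space $\mathbb X$, with law $F_0$ and density $f_0$. Expectation under $F_0$ is written $E_0$. For a prior $\Pi$ on a set $\mathcal F$ of densities, the posterior is $\Pi_n(df)\propto R_n(f)\Pi(df)$, where $R_n(f)=\prod_{i\le n}f(X_i)/f_0(X_i)$. With $D$ the Kullback–Leibler divergence and $\bar{\mathcal F}$ the Hellinger closure, put
$$\delta_1=\inf\{c:\Pi(D(f_0,f)\le c)>0\},\qquad \mathcal F_1=\{f\in\bar{\mathcal F}:D(f_0,f)\le\delta_1\}.$$
We assume throughout that $\delta_1<\infty$. By (3.6) of De Blasi and Walker (2013),
$$\liminf_n n^{-1}\log\int R_n\,d\Pi\ge-\delta_1\quad\text{a.s.}\tag{2.1}$$
The letter $C$ denotes constants that may change from line to line.

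Let $\rho(f,g)=\int_{f_0>0}|f-g|$, which is at most twice the Hellinger distance. For $\alpha\in[0,1)$, we say that $\Pi$ has *exponent at most* α if, for all $a>\alpha$ and $\epsilon>0$, the model has a countable measurable partition $(B_j)$ into sets of ρ-diameter at most $\epsilon$ with $\sum_j\Pi(B_j)^a<\infty$. The partition may be taken in a parameter space. Condition (3.10) of De Blasi and Walker (2013) implies exponent 0.

Let $\mathcal M$ be the set of probability measures $\nu(dx,dr)=F_0(dx)\nu_x(dr)$ on $\mathbb X\times[0,\infty)$ with $\int r\,d\nu\le1$. These are Young measures (Valadier (1990)). Under weak convergence $\mathcal M$ is compact and metrizable. Since the first marginal is fixed, $\nu\mapsto\int\phi\,d\nu$ is continuous for every bounded measurable $\phi(x,r)$ that is continuous in $r$. A density $f$ is represented by the law $\nu_f$ of $(X,f(X)/f_0(X))$, and $\mathcal S$ is the support of the image of $\Pi$ in $\mathcal M$. Define
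$$D_a(\nu)=-\frac1aE_0\log\int r^a\nu_X(dr)\quad(0<a<1),\qquad D_0(\nu)=-\int\log r\,d\nu .$$
Note that $D_a(\nu_f)=D(f_0,f)$ for every $a$.

**Lemma 1.** *For $0\le a<1$, $D_a$ is lower semicontinuous and $D_b\uparrow D_a$ as $b\downarrow a$. For $a>0$,*
$$aD_a(\nu)=\sup_q\Big\{1-\int\frac{r^a}{q(x)}\,d\nu-E_0\log q\Big\},\tag{2.2}$$
*where $q$ ranges over positive $F_0$-integrable functions bounded away from zero. Each expression in braces is continuous in $\nu$.*

An *oscillating model* is a family $f_{j,t}$, with $j\in\mathbb N$ and $t$ in a compact box $T\subset\mathbb R^d$, satisfying the conditions below. We allow $d=0$, in which case integrals over $T$ are evaluations and determinants equal one.

**(A1)** Outside an $F_0$-null set, $\log f_{j,t}=\ell_t(Y,\xi_j)$. Here $Y$ and the $\xi_j$ are measurable maps from $\mathbb X$ to compact Euclidean sets $\mathbb Y$ and $\mathbb U$, and $\ell$ is $C^3$ on a neighborhood of $T\times\mathbb Y\times\mathbb U$.

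**(A2)** There is a probability $m$ on $\mathbb U$ such that, for $0<\epsilon<1$, every ball of radius $\epsilon$ centered in $\mathbb U$ has mass at least $\epsilon^C/C$, and
$$\#\Big\{j:\Big|E_0\Big[h(X)\Big(\phi(\xi_j)-\int\phi\,dm\Big)\Big]\Big|>\epsilon\Big\}\le C\epsilon^{-C}$$
for all measurable $h$ with $|h|\le1$ and all 1-Lipschitz $\phi$.

**(A3)** The prior has density $\pi_j(t)>0$, and $j^{1/\alpha}\pi_j(t)\to w(t)$ uniformly on $T$, where $0<\alpha<1$ and $w$ is positive and continuous.

In our examples (A2) follows from Bessel's inequality. It implies that $\nu_{f_{j,t'}}\to\nu^t$ as $j\to\infty$ and $t'\to t$, where $\nu^t$ is the law of $(X,e^{\ell_t(Y,U)}/f_0(X))$ with $U\sim m$ independent of $X$. Likewise $D(f_0,f_{j,t'})\to D_0(\nu^t)$. Hence
$$D_0(\nu^t)\ge\delta_1=\inf_{j,t'}D(f_0,f_{j,t'}).$$

The logarithm of the power mean, and its divergence from $f_0$, are
$$\psi_t(y)=\frac1\alpha\log\int e^{\alpha\ell_t(y,u)}m(du),\qquad \Delta(t)=E_0\{\log f_0-\psi_t(Y)\}=D_\alpha(\nu^t).$$
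Let $\delta_*=\min_T\Delta$, let $T_*$ be the set of minimizers, and let $T_*^\circ=T_*\cap\operatorname{int}T$. Put $g_t=e^{\alpha(\ell_t-\psi_t)}$, and let $Q_t$ have density $g_t$ with respect to the law of $(Y,U)$. With dots for derivatives in $t$, define
$$\kappa(t)=Q_t\log g_t,\qquad J(t)=-Q_t\ddot\ell_t,\qquad V(t)=Q_t(\dot\ell_t-\dot\psi_t)(\dot\ell_t-\dot\psi_t)^\top .$$
Differentiation gives
$$\ddot\Delta=J-\alpha V.\tag{2.3}$$

The limit law requires the following regularity and identifiability conditions. They do not force $T_*$ to be finite.

**(B1)** Either $T_*\subset\operatorname{int}T$, or $T=T'\times T''$, $\psi_t$ does not depend on the second group of coordinates for $t$ near $T$, and $T_*\subset(\operatorname{int}T')\times T''$.

**(B2)** For $t\in T_*^\circ$, $J(t)$ is positive definite, and $Q_t\ne Q_{t'}$ for every other $t'\in T_*$.

**(B3)** For $t,t'\in T_*^\circ$, $\liminf E_0|g_t(Y,\xi_j)-g_{t'}(Y,\xi_{j'})|>0$ as $j,j'\to\infty$ with $j\ne j'$.

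The expectation in (B3) is Lipschitz in $(t,t')$, uniformly in $j,j'$, so the condition holds uniformly on compact subsets of $T_*^\circ$.

Finally, let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and put
$$S_\alpha=\sum_k\Gamma_k^{-1/\alpha},\qquad W_k=\Gamma_k^{-1/\alpha}/S_\alpha .$$
Then $S_\alpha$ is positive stable and $(W_k)$ has the Poisson–Dirichlet law PD$(\alpha,0)$ (Pitman and Yor (1997)). Attaching independent and identically distributed atoms to these weights gives the Pitman–Yor process with parameters $(\alpha,0)$.

## 3. Main Results

We begin with arbitrary models.

**Theorem 1.** *Let $\Pi$ have exponent at most $\alpha\in[0,1)$. For every closed $\mathcal C\subset\mathcal M$,*
$$\limsup_n\frac1n\log\int_{\nu_f\in\mathcal C}R_n\,d\Pi\le-\inf_{\mathcal C\cap\mathcal S}D_\alpha\quad a.s.\tag{3.1}$$
*The set $\mathcal K_\alpha=\{\nu\in\mathcal S:D_\alpha(\nu)\le\delta_1\}$ is non-empty and compact, and $\Pi_n(\nu_f\in O)\to1$ a.s. for every open $O\supset\mathcal K_\alpha$.*

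**Proof.** We insert a weight into the predictive argument of Walker (2004) and De Blasi and Walker (2013). Fix $c<\inf_{\mathcal C\cap\mathcal S}D_\alpha$ and $\nu\in\mathcal C\cap\mathcal S$. By Lemma 1 there are $a\in(\alpha,1)$, $q$ and $\gamma>0$ for which the expression in braces in (2.2) exceeds $ac+3\gamma$ on a neighborhood $O_\nu$ of $\nu$. Partition $\{f:\nu_f\in O_\nu\}$ into sets $A_j$ of ρ-diameter at most $(\gamma\inf q)^{1/a}$, with $\sum_j\Pi(A_j)^a<\infty$.

Since $E_0|(f/f_0)^a-(g/f_0)^a|\le\rho(f,g)^a$, every mixture $\bar f$ of elements of $A_j$ satisfies
$$E_0[(\bar f/f_0)^a/q]\le1-E_0\log q-ac-2\gamma\le e^{-E_0\log q-ac-2\gamma}.$$
If $L_{n,j}=\int_{A_j}R_n\,d\Pi$, then $L_{n+1,j}=L_{n,j}\bar f(X_{n+1})/f_0(X_{n+1})$ for such a mixture, determined by $X_1,\ldots,X_n$. Therefore
$$E\Big[\sum_jL_{n,j}^a\Big/\prod_{i\le n}q(X_i)\Big]\le e^{-n(E_0\log q+ac+2\gamma)}\sum_j\Pi(A_j)^a .$$
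Markov's inequality, the Borel–Cantelli lemma and the strong law give $(\sum_jL_{n,j})^a\le\sum_jL_{n,j}^a\le e^{-nac}$ eventually, a.s. Finitely many $O_\nu$ cover $\mathcal C\cap\mathcal S$, which proves (3.1).

By the definition of $\delta_1$, $\inf_{\mathcal S}D_\alpha\le\delta_1$. Lower semicontinuity shows that $\mathcal K_\alpha$ is non-empty and compact, and that $\inf_{\mathcal S\setminus O}D_\alpha>\delta_1$. Now combine (2.1) and (3.1). ∎

**Remark 1.** If $\delta_1=0$, Jensen's inequality gives $\mathcal K_\alpha=\{\nu_{f_0}\}$, and Hellinger consistency follows from the continuity of $\int\sqrt r\,d\nu$. Under the condition of De Blasi and Walker (2013), the posterior accumulates on $\mathcal K_0$, whether or not $\mathcal F_1$ is empty.

For an oscillating model, let $j_{n,1},j_{n,2},\ldots$ be the values of $j$ in decreasing order of posterior probability, and let $W_{n,k}$ be these probabilities. Let $\hat t_{n,k}$ maximize the likelihood over $t$ when $j=j_{n,k}$. Define $b_n$ by
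$$b_n^\alpha=n^{d(1-\alpha)/2}\int_Tc(t)\,e^{\alpha\sum_{i\le n}\psi_t(Y_i)}dt,\qquad c(t)=\alpha^{d/2}w(t)^\alpha\Big|\det\frac{J(t)}{2\pi}\Big|^{(1-\alpha)/2}.$$
We write $\Rightarrow$ for convergence in distribution.

**Theorem 2.** *Assume (A1)–(A3).*

*(i) If $\delta_*>\delta_1$, then $D(f_0,f_{j,t})$ attains its infimum, and the posterior probability of every neighborhood of the set of minimizers $(j,t)$ tends to one a.s.*

*(ii) If $\delta_*<\delta_1$ and (B1)–(B3) hold, then, in $\mathbb R\times\ell^1$,*
$$\Big(\frac1{b_n}\int\prod_{i\le n}f(X_i)\,\Pi(df),\ (W_{n,k})_{k\ge1}\Big)\Rightarrow\big(S_\alpha,(W_k)_{k\ge1}\big).\tag{3.2}$$
*Moreover, for each $k$ the following tend to zero in probability: the distance from $\hat t_{n,k}$ to $T_*$; the difference $n^{-1}\log j_{n,k}-\kappa(\hat t_{n,k})$; and the total variation distance between $\Pi_n(dt\mid j_{n,k})$ and $\mathcal N(\hat t_{n,k},\{nJ(\hat t_{n,k})\}^{-1})$. Here $\min_{T_*}\kappa>0$.*

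**Theorem 3.** *In the setting of Theorem 2(ii), suppose that $d\ge1$, $T_*=\{t_*\}$, and $K=\ddot\Delta(t_*)$ is positive definite. Let $J=J(t_*)$, and let $\bar t_n$ maximize $\sum_{i\le n}\psi_t(Y_i)$. Then the posterior density of $\sqrt n(t-\bar t_n)$, as a random element of $L_1(\mathbb R^d)$, converges in distribution to the density of*
$$\sum_{k\ge1}W_k\,\mathcal N(Z_k,J^{-1}),$$
*where the $Z_k$ are independent $\mathcal N(0,(K^{-1}-J^{-1})/\alpha)$ vectors, independent of $(W_k)$.*

The proofs use a discretization, a size-biased law, and a bound on dependent indices, which we introduce in this order.

For each $n\ge2$, partition $\mathbb Y$ into at most $n^C$ cells of diameter at most $n^{-2}$, and let $\tilde Y$ be a fixed point of the cell containing $Y$. Call a cell *heavy* if its probability is at least $n^{-3}$ divided by the number of cells. Almost surely, for large $n$, all of $Y_1,\ldots,Y_n$ lie in heavy cells. Let $\mathcal G_n=\sigma(\tilde Y_1,\ldots,\tilde Y_n)$.

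Take a maximal $n^{-2}$-separated set $\mathbb U_n\subset\mathbb U$, and the partition of unity $\chi_v(u)\propto(2n^{-2}-|u-v|)_+$, $v\in\mathbb U_n$. Each $\chi_v$ is $Cn^2$-Lipschitz, and $m_n(v)=\int\chi_v\,dm\ge n^{-C}$. Round $\xi_j$ to $\tilde\xi_j=v$ with probability $\chi_v(\xi_j)$, independently across indices and observations. Write $\tilde{\boldsymbol\xi}_j=(\tilde\xi_{j1},\ldots,\tilde\xi_{jn})$. Rounding changes every log-likelihood by $O(1/n)$, uniformly.

Call a finite set $I\subset\mathbb N$ *regular* if
$$\Big|\frac{P(\tilde\xi_j=v_j,\ j\in I'\mid Y\in A)}{\prod_{j\in I'}m_n(v_j)}-1\Big|\le\frac{|I'|}{n^2}\tag{3.3}$$
for all $I'\subset I$, all heavy cells $A$, and all $v_j\in\mathbb U_n$. Regularity depends on $n$, is not random, and passes to subsets. A regular tuple is an ordering of a regular set.

**Lemma 2.** *Assume (A1)–(A2).*

*(a) If $\phi$ is Lipschitz on $\mathbb Y\times\mathbb U$ and $\int\phi(y,u)m(du)=0$ for all $y$, then for each $\epsilon>0$ the number of $j$ with $|E_0[h\phi(Y,\xi_j)]|>\epsilon$ is bounded uniformly in $|h|\le1$.*

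*(b) If $I$ is regular and $|I|=k$, then $I\cup\{j\}$ is regular for all but $n^{C_k}$ values of $j$.*

*(c) Uniformly over regular $I$ of size $k$, when the observed cells are heavy, the law of $(\tilde{\boldsymbol\xi}_j)_{j\in I}$ given $\mathcal G_n$ has density $1+O(1/n)$ with respect to $m_n^{\otimes nk}$. The expectation of a Lipschitz function of $(Y,(\xi_j)_{j\in I})$ changes by $O(n^{-2})$ if the $\xi_j$ are replaced by draws from $m$, independent of each other and of $Y$.*

From now on $b_n$ is computed from the $\tilde Y_i$, which changes it by a factor $1+o(1)$. For $u\in\mathbb U_n^n$ put
$$\ell_n(t,u)=\sum_i\ell_t(\tilde Y_i,u_i),\qquad N(u)=\Big(\frac1{b_n}\int_Twe^{\ell_n(t,u)}dt\Big)^\alpha,\qquad P_n^*(du)=N(u)\,m_n^{\otimes n}(du).$$
Let $\hat t(u)$ maximize $\ell_n(\cdot,u)$ on $T$.

**Lemma 3.** *Assume (A1)–(A3), (B1) and (B2). For almost every sequence $(Y_i)$, the mass of $P_n^*$ tends to one, and the following hold under $P_n^*$.*

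*(a) For each $\epsilon>0$ there is a compact $T_0\subset T_*^\circ$, every neighborhood of which contains $\hat t$ with probability at least $1-\epsilon$ for large $n$.*

*(b) Both $n^{-1}\log N$ and $n^{-1}\sum_i\log g_{\hat t}(\tilde Y_i,u_i)$ equal $\kappa(\hat t)+o_P(1)$.*

*(c) The density on $T$ proportional to $we^{\ell_n}$ is within $o_P(1)$ of $\mathcal N(\hat t,\{nJ(\hat t)\}^{-1})$ in total variation. Points that maximize $\ell_n$ up to $O(1/n)$ are within $o_P(n^{-1/2})$ of $\hat t$.*

*(d) Under the assumptions of Theorem 3, $\sqrt n(\hat t-\bar t_n)\Rightarrow\mathcal N(0,(K^{-1}-J^{-1})/\alpha)$.*

Now suppose $\delta_*<\delta_1$. If $\kappa(t)=0$, then $g_t=1$ a.s. and $\Delta(t)=D_0(\nu^t)\ge\delta_1$. Hence $\min_{T_*}\kappa>0$. Fix $\kappa_0>0$ with $2\kappa_0<\min_{T_*}\kappa$, and put
$$\mathcal J_n=\{j>e^{n\kappa_0}:\{j\}\text{ is regular}\}.$$
For large $n$, at most $2e^{n\kappa_0}$ indices lie outside $\mathcal J_n$. Given $\eta>0$ and a finite set $T_1\subset T_*^\circ$, call $j\in\mathcal J_n$ a *peak* of type $t\in T_1$ if
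$$e^{n(\kappa(t)-\eta)}\le j\le e^{n\eta}\prod_{i\le n}g_t(\tilde Y_i,\tilde\xi_{ji}).\tag{3.4}$$
Let $\Lambda_k$ be the number of regular $k$-tuples of peaks that can be made irregular by adding one more peak. In particular $\Lambda_0=0$.

**Lemma 4.** *Under the assumptions of Theorem 2(ii), fix $k\ge1$ and a compact $T_0\subset T_*^\circ$. For all sufficiently small $\eta$, and every finite $T_1\subset T_0$, $E\Lambda_k\to0$.*

**Proof of Theorem 2.** Partition $\mathbb N\times T$ into sets $\{j\}\times B$, with $B$ in a finite family of small boxes. This shows that $\Pi$ has exponent at most α. If $A\subset\mathbb N\times T$ is closed and contains no minimizer, the closure of its image in $\mathcal M$ consists of that image and some of the $\nu^t$. When $\delta_*>\delta_1$, this closure misses $\mathcal K_\alpha$. Theorem 1 gives (i), including the existence of minimizers. We prove (ii) in four steps.

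*Step 1: reduction to $\mathcal J_n$.* By the uniform strong law, $n^{-1}\log b_n\to E_0\log f_0-\delta_*$. Hoeffding's inequality on a finite grid of $T$ gives, uniformly in $j$,
$$P\Big(\sup_t\frac1n\sum_i\log f_{j,t}(X_i)>E_0\log f_0-\frac{\delta_1+\delta_*}2\Big)\le Ce^{-n/C}.$$
Taking $\kappa_0$ small, we see that the indices outside $\mathcal J_n$ contribute $o_P(b_n)$ to the marginal likelihood. Uniformly in $j\in\mathcal J_n$, the contribution of $j$ is
$$(1+o(1))\,b_n\,s_j^{-1/\alpha},\qquad s_j=j/N(\tilde{\boldsymbol\xi}_j).\tag{3.5}$$
We show that the $s_j$ converge to a Poisson process. For use in Theorem 3 we attach marks $M_j=M^{(n)}(\tilde{\boldsymbol\xi}_j)$. Here $M^{(n)}$ is any $\mathcal G_n$-measurable Euclidean-valued function whose law under $P_n^*$ converges, a.s., to a fixed law $\mu$.

*Step 2: first moments.* Let $\varphi(s,z)\in[0,1]$ be Lipschitz and vanish for $s\ge R$. Then
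$$\sum_{j\in\mathcal J_n}\int\varphi\Big(\frac jN,M^{(n)}\Big)dm_n^{\otimes n}=\int\frac1N\sum_{j\in\mathcal J_n}\varphi\Big(\frac jN,M^{(n)}\Big)dP_n^*\to\lambda:=\iint\varphi\,ds\,d\mu.\tag{3.6}$$
Indeed, the second integrand is a Riemann sum bounded by $R$. By Lemma 3(a,b), $N\ge e^{2n\kappa_0}$ with $P_n^*$-probability tending to one, so the omitted indices are negligible.

For nonincreasing $\phi\ge0$ we have $\sum_j\phi(j/N)\le N\int_0^\infty\phi$. With Lemma 2(c), this gives, for $\mathcal G_n$-measurable sets $A\subset\mathbb U_n^n$,
$$E[\#\{j\in\mathcal J_n:s_j\le R,\ \tilde{\boldsymbol\xi}_j\in A\}\mid\mathcal G_n]\le(1+o(1))RP_n^*(A),\tag{3.7}$$
$$E\Big[\sum_{j\in\mathcal J_n}s_j^{-1/\alpha}1\{s_j>R\}\,\Big|\,\mathcal G_n\Big]\le(1+o(1))\frac{R^{1-1/\alpha}}{1-\alpha}.\tag{3.8}$$

Fix $\epsilon>0$ and an integer $L\ge1$. Choose $T_0$ by Lemma 3(a), and then $\eta$ so that Lemma 4 applies to all $k<2L$. Choose $T_1$ so dense in $T_0$ that each $t'$ near $T_0$ has a $t\in T_1$ with
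$$|\kappa(t)-\kappa(t')|+\|\log g_t-\log g_{t'}\|_\infty<\eta/3.$$
By Lemma 3(b), for $u$ outside a set of $P_n^*$-mass $\epsilon+o(1)$, every $j$ with $e^{-n\eta/3}\le j/N(u)\le R$ satisfies (3.4) for some type when $\tilde{\boldsymbol\xi}_j=u$. Hence the conditional expected number of $j\in\mathcal J_n$ with $s_j\le R$ that are not peaks is at most $R\epsilon+o(1)$.

*Step 3: the Poisson limit.* Put $\varphi_j=\varphi(s_j,M_j)1\{j\text{ is a peak}\}$. Let $a_j$ be its expectation when $\tilde{\boldsymbol\xi}_j$ has law $m_n^{\otimes n}$, and let $\lambda_n=\sum_ja_j$. By Step 2 and Markov's inequality,
$$|\lambda_n-\lambda|\le R\epsilon+o(1),\qquad\lambda_n\le R+o(1),\qquad\max_ja_j\le2Re^{-n\kappa_0}.$$
Let $\Sigma_k$ be the sum of $\varphi_{j_1}\cdots\varphi_{j_k}$ over regular $k$-tuples, with $\Sigma_0=1$. Use Lemma 2(c), and sum over one index at a time. By Lemma 2(b), only polynomially many indices are excluded at each stage, so
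$$E[\Sigma_k\mid\mathcal G_n]=\lambda_n^k+o(1).$$

Let $\Omega_n$ be the event that every set of at most $L$ peaks is regular. Outside $\Omega_n$, take an irregular set of at most $L$ peaks. Append its new elements one at a time to a given regular $k$-tuple of peaks, stopping just before regularity is lost. The resulting tuple is counted by some $\Lambda_l$ and begins with the given one. Therefore
$$\Sigma_k1_{\Omega_n^c}\le\sum_{l=k}^{k+L-1}\Lambda_l,\qquad0\le k\le L,$$
and the right side has expectation tending to zero. The case $k=0$ gives $P(\Omega_n)\to1$.

On $\Omega_n$, Bonferroni's inequalities give
$$\Big|\prod_j(1-\varphi_j)-\sum_{k<L}\frac{(-1)^k\Sigma_k}{k!}\Big|\le\frac{\Sigma_L}{L!}.$$
Combining these estimates,
$$\Big|E\Big[\prod_{j\in\mathcal J_n}\{1-\varphi(s_j,M_j)\}\,\Big|\,\mathcal G_n\Big]-e^{-\lambda}\Big|\le2R\epsilon+\frac{2R^L}{L!}+o_P(1).$$
The left side does not depend on $\epsilon$ or $L$, so it tends to zero in probability. Thus $\{(s_j,M_j)\}$ converges to the Poisson process with intensity $ds\,d\mu$. Since $\varphi$ need not have compact support in the mark, no points are lost through their marks. The smallest $s_j$, with their marks, therefore converge jointly to $\Gamma_1,\Gamma_2,\ldots$ with independent marks of law $\mu$.

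*Step 4: conclusion.* This convergence, (3.5) and (3.8) give (3.2). For fixed $k$, the sequence $s_{j_{n,k}}$ is bounded in probability. By (3.7), a property that fails with vanishing $P_n^*$-probability holds for $\tilde{\boldsymbol\xi}_{j_{n,k}}$ with probability tending to one. The remaining assertions follow from Lemma 3(a–c), since rounding changes log-likelihoods by $O(1/n)$. ∎

**Proof of Theorem 3.** Computing $\bar t_n$ from the $\tilde Y_i$ changes it by $o(n^{-1/2})$. With this version, take $M^{(n)}=\sqrt n(\hat t-\bar t_n)$ above. By Lemma 3(d), the weights $W_{n,k}$ and centers $\sqrt n(\hat t_{n,k}-\bar t_n)$ converge jointly to $W_k$ and $Z_k$. Each fixed component is asymptotically normal in total variation, with covariance $J^{-1}$ after rescaling. Convergence of the weights in $\ell^1$ controls the remaining components. ∎

**Corollary 1.** *Under (A1)–(A3), if $\mathcal F_1$ is empty then $\delta_*<\delta_1$, whatever the value of $\alpha\in(0,1)$.*

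**Proof.** A minimizing sequence must have $j\to\infty$, so $D_0(\nu^t)=\delta_1$ for some $t$. By Jensen's inequality, $\Delta(t)<\delta_1$ unless $\ell_t(Y,U)=\psi_t(Y)$ a.s. In the latter case, continuity and the full support of $m$ give $D(f_0,f_{1,t})=\delta_1$, a contradiction. ∎

The last theorem needs no oscillating structure. It shows that, for bounded models, the interior of the condition in Theorem 1 is attained.

**Theorem 4.** *Suppose $|\log(f/f_0)|\le C$, $F_0$-a.e., for all $f\in\mathcal F$, and let $\Pi$ have exponent 0. Let $\alpha\in(0,1)$ and $\nu\in\mathcal S$ satisfy $D_\alpha(\nu)<\delta_1$. Then there are distinct $p_j\in\mathcal F$ such that, for every $\epsilon\in(0,1)$, the prior*
$$(1-\epsilon)\Pi+\frac{\epsilon}{\zeta(1/\alpha)}\sum_jj^{-1/\alpha}\delta_{p_j}$$
*has exponent at most α and the same $\mathcal S$ and $\delta_1$ as $\Pi$. Its posterior concentrates in probability on every neighborhood of $\nu$, and the ranked posterior probabilities of the $p_j$ converge in distribution to PD$(\alpha,0)$.*

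*If $f_0$ is positive and $\mathcal F_1$ is empty, the inequality $D_\alpha(\nu)<\delta_1$ holds for every $\nu\in\mathcal K_0$ and every $\alpha\in(0,1)$.*

**Proof.** We select a nearly exchangeable sequence, in the spirit of Aldous (1977). On $\mathcal S$, $D_0$ is continuous, and hence at least $\delta_1$. Thus $D_\alpha(\nu)<D_0(\nu)$, and $\nu_X$ is not a.s. a point mass. Put $\psi(x)=\alpha^{-1}\log\int r^\alpha\nu_x(dr)$. Given $X$, let $U_1,U_2,\ldots$ be independent with $e^{U_j}\sim\nu_X$. Then $g=e^{\alpha(U_1-\psi(X))}$ has $\kappa=E[g\log g]>0$.

Fix a small $\kappa_0<\kappa/2$ and let $I_n=\{j:e^{n\kappa_0}<j\le e^{n^2}\}$. For each $n$, choose a rounding of $[-C,C]$ to finitely many values, with error at most $n^{-2}$ and no jump at an atom of $U_1$.

Choose distinct $p_k$ recursively, with $\nu_{p_k}\in\mathcal S$ tending to $\nu$, and write $\xi_k=\log(p_k/f_0)$. We require that, for each of the finitely many $n$ with $k\in I_n$, replacing $U_k$ by $\xi_k$ changes the law of the rounded vector
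$$\big(\psi(X),\ (\xi_j)_{j\in I_n,\,j<k},\ (U_j)_{j\in I_n,\,j\ge k}\big)$$
by at most $2^{-k}$ in total variation. This is possible because each of the finitely many cell probabilities has the form $\int h(x)1_A(\log r)\,d\nu_{p_k}$, with $A$ a continuity set for $U_1$, and so converges as $\nu_{p_k}\to\nu$.

Telescoping over $k$ and over the $n$ observations costs $n\sum_{k\in I_n}2^{-k}\to0$ in total variation. With $b_n=\exp\sum_i\psi(X_i)$, we may therefore replace $(R_n(p_j)/b_n)^\alpha$, for $j\in I_n$ and up to factors $1+o(1)$, by
$$N_j=\exp\Big\{\alpha\sum_i(U_{ji}-\psi(X_i))\Big\}.$$
Given the $X_i$, these are independent and identically distributed with mean one. Under their size-biased law, $n^{-1}\log N_j\to\kappa$ in probability, by Chebyshev's inequality and the strong law. Hence (3.6) and (3.8) hold with $I_n$ in place of $\mathcal J_n$, and conditional independence gives the Poisson limit for the points $j/N_j$.

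The rest of $\int R_n$ is $o_P(b_n)$, where $n^{-1}\log b_n\to-D_\alpha(\nu)>-\delta_1$. For $j\le e^{n\kappa_0}$ this follows as in Step 1, with $\kappa_0$ depending only on $C$ and $\delta_1-D_\alpha(\nu)$. For $j>e^{n^2}$ it follows from $R_n\le e^{Cn}$. For the component $\Pi$ it follows from (3.1) with exponent 0. This proves the posterior assertions. The added atoms lie in $\mathcal S$, so $\mathcal S$ and $\delta_1$ are unchanged, and the bound on the exponent follows from subadditivity of $x^a$.

Finally, if $\nu\in\mathcal K_0$ and $D_\alpha(\nu)\ge\delta_1$, then $\nu_x=\delta_{r(x)}$ a.e. If $\nu_{f_k}\to\nu$ with $f_k\in\mathcal F$, then $f_k/f_0\to r$ boundedly in $F_0$-measure. When $f_0$ is positive this gives $f_k\to rf_0$ in $L_1$, so $rf_0\in\mathcal F_1$. ∎

## 4. Examples

In the regression examples, the law of the covariates is part of the reference measure.

### 4.1. Selection of a regressor

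Let $\xi_1,\xi_2,\ldots$ be pairwise independent symmetric signs, for instance all main effects and interactions of infinitely many fair binary factors. The model is $Y\mid\xi\sim\mathcal N(t\xi_j,1)$, with $t\in[0,B]$ and a prior satisfying (A3). In truth, $Y$ is independent of the regressors, has a bounded density with compact support, and satisfies $E_0Y^2=\sigma^2<B^2$. The Kullback–Leibler projection is $t=0$.

Bessel's inequality gives (A2), and
$$\Delta(t)=\delta_1+\frac{t^2}2-\frac1\alpha E_0\log\cosh(\alpha tY).$$
The derivative $\dot\Delta$ is strictly convex on $[0,\infty)$, vanishes at zero, and has slope $1-\alpha\sigma^2$ there.

If $\alpha\sigma^2\le1$, then $\Delta(t)>\delta_1$ for $t>0$. Theorem 1 shows that the posterior of $t$ concentrates at zero a.s.

If $\alpha\sigma^2>1$, the unique minimizer is the positive root $t_*<\sigma$ of
$$t=E_0[Y\tanh(\alpha tY)].$$
Here $J=1$ and $K=1-\alpha E_0[Y^2\operatorname{sech}^2(\alpha t_*Y)]\in(0,1)$. Conditions (B1) and (B2) are immediate, and (B3) follows from pairwise independence. The posterior concentrates at the spurious effect size $t_*$, and its rescaled limit is $\sum_kW_k\mathcal N(Z_k,1)$ with $Z_k\sim\mathcal N(0,(K^{-1}-1)/\alpha)$.

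### 4.2. A periodic signal in overdispersed counts

A count $y$ is observed at a time $z$, which has a bounded density on $[0,1]$. The model is Poisson with mean
$$\exp\{\mu+\beta\cos2\pi(\theta z+\omega)\}.$$
The frequency $\theta$ has a half-Cauchy prior. Independently, $(\mu,\beta,\omega)$ has a positive continuous prior density on $[-B,B]\times[0,B]\times[0,1]$. In truth, $y$ is bounded and independent of $z$, with mean $\lambda>0$ and variance $v\lambda$. We show that Theorem 2(ii) applies whenever $v>2$ and $B$ is large enough.

Write $\theta=j-s$ with $s\in[0,1]$. Take $t=(\mu,\beta,s,\omega)$, $Y=(z,y)$, $\xi_j=e^{2\pi\mathrm ijz}$, and $m$ uniform on the circle. Then (A1) holds, and (A3) holds with $\alpha=1/2$.

For (A2), let $\bar h$ be $E_0[h\mid z]$ times the density of $z$. In Fourier coefficients, the expectation in (A2) is $\sum_{k\ne0}\hat\phi(k)\hat{\bar h}(-jk)$. A 1-Lipschitz $\phi$ has $\sum_{k\ne0}|\hat\phi(k)|\le C$. The inequalities of Minkowski and Bessel then bound the sum of squares over $j$, as required.

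The projection is $\beta=0$, $\mu=\log\lambda$. The function $\psi_t$ does not depend on $(s,\omega)$, and a Taylor expansion gives
$$\Delta(\log\lambda,\beta)=\delta_1-\frac{\lambda(\alpha v-1)}4\beta^2+O(\beta^3).$$
So $\delta_*<\delta_1$ when $v>2$, and every minimizer has $\beta>0$. Also $\psi_t\le0$, and for $y\ge1$ it tends to $-\infty$ as $|\mu|+\beta\to\infty$. This gives (B1) for large $B$.

Take two values $y_1\ne y_2$ of positive probability. At the point $e^{2\pi\mathrm iu}$ of the circle, the corresponding values of $\log g_t$ differ by
$$\alpha(y_1-y_2)\beta\cos2\pi(u-sz+\omega)+\text{constant}.\tag{4.1}$$
Hence $Q_t$ determines $\beta$, $s$, and $\omega$ modulo one. The term $e^{\mu+\beta\cos(\cdot)}$ in $\ell_t$ then determines $\mu$. Similarly, if a directional derivative of $\log g_t$ vanishes, differentiating (4.1) shows that its $\beta$, $s$ and $\omega$ components vanish, and then so does its $\mu$ component. Thus $V$ is positive definite. By (2.3), $J\ge\alpha V$ at interior minimizers, and (B2) follows.

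If (B3) failed, then by (4.1)
$$\beta\cos2\pi(\theta z+\omega)-\beta'\cos2\pi(\theta'z+\omega')$$
would approach a constant in $L_2$ along frequencies tending to infinity with $|\theta-\theta'|\ge1-|s-s'|>0$. By the Riemann–Lebesgue lemma, its variance is at least
$$\beta\beta'\big(1-|E_0e^{2\pi\mathrm i(\theta-\theta')z}|\big)-o(1).$$
This is bounded away from zero because $z$ has a density, so (B3) holds.

The posterior therefore reports an amplitude bounded away from zero, although there is no signal. The ranked probabilities of the unit frequency bands converge to PD$(1/2,0)$. A size-biased pick from PD$(\alpha,0)$ is Beta$(1-\alpha,\alpha)$, which gives
$$P(W_1>x)=\frac{\sin\pi\alpha}{\pi\alpha}\Big(\frac{1-x}x\Big)^\alpha,\qquad x\ge\frac12.$$
With limiting probability $2/(\pi\sqrt{19})\approx0.146$, a single spurious band receives more than 95% of the posterior mass.

### 4.3. A model with no projection

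On $[0,1]$ let $f_j(x)=1+\varrho\cos2\pi jx$ for $j\ge1$, with $0<\varrho<1$, and let $\pi_j=j^{-1/\alpha}/\zeta(1/\alpha)$. Related cosine models appear in Walker, Lijoi, and Prünster (2005) and Bariletto, Flores, and Walker (2025). Take $f_0(x)=6x(1-x)$.

Write $\varrho=2r/(1+r^2)$ with $0<r<1$. Expanding $\log f_j$ in a Fourier series, and using $E_0\cos2\pi kX=-3/(\pi k)^2$, we get
$$D(f_0,f_j)=\delta_1+\frac6{\pi^2j^2}\sum_{k\ge1}\frac{(-1)^{k+1}r^k}{k^3}>\delta_1.$$
The $f_j$ are uniformly separated, both in the Hellinger distance and in $L_1(F_0)$. Hence $\mathcal F_1$ is empty and (B3) holds, while (A2) follows as in Section 4.2. By Corollary 1 and Theorem 2 with $d=0$, the ranked posterior probabilities converge to PD$(\alpha,0)$ for every $\alpha\in(0,1)$, and
$$\Big\{\int_0^1(1+\varrho\cos2\pi u)^\alpha du\Big\}^{-n/\alpha}\sum_jj^{-1/\alpha}\prod_{i\le n}f_j(X_i)\Rightarrow S_\alpha .$$

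## 5. Discussion

The power in a prior summability condition can determine both where a misspecified posterior goes and what shape it takes. In Section 4.1, changing the tail of a fixed proper prior changes the limiting effect size. In Section 4.2 the posterior leaves a unique projection in a smooth model with four parameters.

The limit law has a narrower scope than Theorem 1. It assumes bounded log-densities and one oscillating index. Models with several selected frequencies or regressors generally violate (A2), and we have not treated them. Nor have we described the general boundary case $\delta_*=\delta_1$. Finally, the indices that carry the posterior are exponentially large in $n$. The results concern the exact posterior, and the effect disappears asymptotically if the range of $j$ is truncated at a fixed level.

## Appendix

**Proof of Lemma 1.** The power means of $\nu_x$ decrease to the mean of order $a$ as $b\downarrow a$, with the geometric mean at $a=0$. Their logarithms are bounded above by the integrable function $\int r\,\nu_x(dr)$. Monotone convergence gives $D_b\uparrow D_a$.

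Let $q_0(x)=\int r^a\nu_x(dr)$. The inequality $-\log q_0\ge1-q_0/q-\log q$ proves one direction of (2.2). Taking $q=q_0+\epsilon$ and $\epsilon\downarrow0$ proves the other. The bound $\int r\,d\nu\le1$ makes $r^a/q$ uniformly integrable over $\mathcal M$, so each expression in braces is continuous. Hence $D_a$ is lower semicontinuous for $a>0$, and so is $D_0=\sup_{a>0}D_a$. ∎

**Proof of Lemma 2.** For (a), partition $\mathbb Y$ into finitely many sets $A$ on which $\phi(\cdot,u)$ varies by at most $\epsilon/2$. Apply (A2) to $h1_A(Y)$ and a multiple of $\phi(y_A,\cdot)$, where $y_A\in A$.

For (b), fix $I'\subset I$, a heavy cell $A$, and grid points $v$ and $(v_l)_{l\in I'}$. Apply (A2) to $h=1_A(Y)\prod_{l\in I'}\chi_{v_l}(\xi_l)$ and a multiple of $\chi_v$. For all but polynomially many $j$,
$$|E_0[h\{\chi_v(\xi_j)-m_n(v)\}]|\le n^{-2}P(Y\in A)\,m_n(v)\prod_{l\in I'}m_n(v_l),$$
since the right side is at least a negative power of $n$. For such $j\notin I$, adding $j$ to $I'$ changes the ratio in (3.3) by at most $n^{-2}$. There are polynomially many choices of $I'$, $A$ and grid points.

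For (c), multiply (3.3) over the observations. The statement on expectations follows from (3.3), because rounding moves points by $O(n^{-2})$ and the cells that are not heavy have total mass at most $n^{-3}$. ∎

**Proof of Lemma 3.** Let $T_n$ be the box $T$ enlarged by $n^{-1/2}$ on every side, and put $A(u)=\int_{T_n}e^{\alpha\ell_n(t,u)}dt$. The Hessian of $\ell_n$ is $O(n)$. Its average over the ball of radius $n^{-1/2}$ around $t\in T$ is therefore at least $\ell_n(t,u)-C$, and Jensen's inequality gives $\sup_Te^{\alpha\ell_n}\le Cn^{d/2}A$. Since $\int_Te^{\ell_n}\le A\sup_Te^{(1-\alpha)\ell_n}$, we obtain the deterministic bound
$$c_n(u):=n^{-d(1-\alpha)/2}\frac{(\int_Twe^{\ell_n}dt)^\alpha}{A(u)}\le C.\tag{A.1}$$

Let $\mathbb Q_n$ be the law of $(\tau,u)\in T_n\times\mathbb U_n^n$ proportional to $e^{\alpha\ell_n(\tau,u)}d\tau\,m_n^{\otimes n}(du)$. Put $\Psi_n(t)=\sum_i\psi_t(\tilde Y_i)$. Integrals of Lipschitz functions under $m_n$ and $m$ differ by $O(n^{-2})$, so the density of $\tau$ is proportional to $(1+o(1))e^{\alpha\Psi_n(\tau)}$, uniformly. By the definition of $b_n$, $P_n^*$ is the $u$-marginal of
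$$(1+o(1))\frac{c_n(u)}{\mathbb Q_n[c(\tau)1_T(\tau)]}\,\mathbb Q_n(d\tau,du).\tag{A.2}$$
The uniform strong law shows that $\tau$ concentrates near $T_*$. In the second case of (B1), its second group of coordinates is asymptotically uniform. Thus (a) holds for $\tau$ under $\mathbb Q_n$, and the denominator in (A.2) stays away from zero.

Condition on $\tau=\tau_n$, where $\tau_n\to t\in T_*^\circ$. The $u_i$ are independent, with laws proportional to $g_{\tau_n}(\tilde Y_i,\cdot)m_n$. By Chebyshev's inequality, the empirical law of $(\tilde Y_i,u_i)$ converges weakly in probability to $Q_t$. So $n^{-1}\ell_n(s,u)\to Q_t\ell_s$ uniformly in $s$ near $T$, together with two derivatives. For $s\in T$,
$$Q_t\ell_t-Q_t\ell_s=\Delta(s)-\Delta(t)+\alpha^{-1}Q_t\log(g_t/g_s).$$
Both $\Delta(s)-\Delta(t)$ and the last term are nonnegative, and by (B2) they vanish together only at $s=t$. The limit thus has a unique interior maximum, with Hessian $-J(t)$.

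It follows that $\hat t\to t$, and Laplace's method gives (c). Applying that method to both integrals in (A.1) gives $c_n(u)\to c(t)$. Both quantities in (b) converge to $\alpha(Q_t\ell_t-E_0\psi_t)=\kappa(t)$.

These limits hold along every such sequence $\tau_n$. By (a) for $\tau$, statements (a)–(c) and $c_n(u)-c(\tau)\to0$ hold in $\mathbb Q_n$-probability. By (A.1) and (A.2), the mass of $P_n^*$ tends to one and (a)–(c) pass to $P_n^*$.

For (d), the density in (A.2) tends to one, so we may work under $\mathbb Q_n$. Laplace's method gives $h=\sqrt n(\tau-\bar t_n)\Rightarrow\mathcal N(0,(\alpha K)^{-1})$. Given $\tau$, the score $n^{-1/2}\dot\ell_n(\tau,u)$ has mean $n^{-1/2}\dot\Psi_n(\tau)+o(1)=-Kh+o_P(1)$. By Lindeberg's theorem its centered version $Z$ is asymptotically $\mathcal N(0,V)$ and independent of $h$, where $V=(J-K)/\alpha$. Hence
$$\sqrt n(\hat t-\bar t_n)=J^{-1}\{(J-K)h+Z\}+o_P(1).$$
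The limiting covariance is
$$\alpha^{-1}J^{-1}\{(J-K)K^{-1}(J-K)+J-K\}J^{-1}=\alpha^{-1}(K^{-1}-J^{-1}).\qquad∎$$

**Proof of Lemma 4.** As $T_1$ is finite, we may fix the types $t_1,\ldots,t_k$ of the tuple $(j_1,\ldots,j_k)$ and the type $t$ of the additional index $j$. Put
$$G_a=g_{t_a}(Y,\xi_{j_a}),\qquad G=g_t(Y,\xi_j),\qquad H=\prod_{a\le k}G_a,\qquad H_a=H/G_a.$$
These are bounded above and away from zero. By (B3) there is $\gamma\in(0,\kappa_0)$, not depending on $\eta$ or $T_1$, such that for large $n$
$$E_0[H_a(\sqrt G-\sqrt{G_a})^2]\ge2\gamma\tag{A.3}$$
whenever $j\ne j_a$ and both lie in $\mathcal J_n$.

For a regular tuple, $E_0H=1+O(n^{-2})$. Let $P^H$ make the observations independent with density $H/E_0H$ relative to $F_0$. The upper bound in (3.4) shows that, for any event $\mathcal E$ determined by the observations,
$$P(j_1,\ldots,j_k\text{ are peaks of these types},\ \mathcal E)\le\frac{Ce^{kn\eta}}{j_1\cdots j_k}P^H(\mathcal E).\tag{A.4}$$
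Peaks satisfy $j_a\le e^{Cn}$, so summing $1/j_a$ over one coordinate costs $O(n)$.

For $S\subset\{1,\ldots,k\}$ let
$$B_S=\Big\{j:\Big|E_0\Big[(G-1)\prod_{a\in S}(G_a-1)\Big]\Big|>\eta\Big\}.$$
By Lemma 2(a), $|B_S|\le C_\eta$. By the same lemma, if $b\in S$ and all indices other than $j_b$ are fixed, including $j$, then at most $C_\eta$ values of $j_b$ put $j$ in $B_S$. Call the tuple *exceptional* if either

1. $B_S\cap B_{S'}\ne\emptyset$ for some $S\ne S'$; or
2. for some $S$ and $b\in S$, $B_S$ contains an index at most $e^{n(\kappa(t_b)-\gamma)}$.

In the first case we may suppose that some $b$ lies in $S'\setminus S$. Then $B_S$ does not depend on $j_b$, so given the other coordinates there are at most $C_\eta^2$ possible values of $j_b$. In the second case there are at most $C_\eta e^{n(\kappa(t_b)-\gamma)}$. Since a peak has $j_b\ge e^{n(\kappa(t_b)-\eta)}$, (A.4) bounds the expected number of exceptional regular tuples of peaks by
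$$O\big(n^{k-1}e^{n\{(k+1)\eta-\gamma\}}\big).\tag{A.5}$$

Now take a regular tuple that is not exceptional, and $j\in\mathcal J_n$ outside it. We claim that, uniformly,
$$E_0[H\log G]\le n^{-1}\log j-\gamma+2^k\eta+o(1).\tag{A.6}$$
If $j$ lies in no $B_S$, expand $H=\sum_S\prod_{a\in S}(G_a-1)$. Then $E_0[H\log G]\le E_0[H(G-1)]\le2^k\eta$, and (A.6) follows from $n^{-1}\log j>\kappa_0>\gamma$.

Otherwise $j$ lies in exactly one $B_S$. Since $B_\emptyset$ is a fixed finite set, $S$ is non-empty for large $n$. Pick $a\in S$. The expansion of $H_a$ does not involve $S$, so $|E_0[H_a(G-1)]|\le2^k\eta$. Regularity gives $E_0[H_a(G_a-1)]=o(1)$ and $E_0[H\log G_a]=\kappa(t_a)+o(1)$. Apply
$$x\log(y/x)\le y-x-(\sqrt y-\sqrt x)^2$$
with $x=G_a$ and $y=G$, multiply by $H_a$, and use (A.3). This gives
$$E_0[H\log G]\le\kappa(t_a)-2\gamma+2^k\eta+o(1).$$
The tuple is not exceptional, so $n^{-1}\log j>\kappa(t_a)-\gamma$, and (A.6) follows.

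If $j$ is a peak of type $t$, then $n^{-1}\sum_i\log G(X_i)\ge n^{-1}\log j-\eta-o(1)$. When $(2^k+1)\eta<\gamma/3$, (A.6) shows that this exceeds the mean under $P^H$ by at least $\gamma/2$ for large $n$. By Hoeffding's inequality its $P^H$-probability is at most $e^{-n\gamma^2/C}$, with $C$ independent of $\eta$.

At most $n^{C_k}$ indices $j$ make the tuple irregular. By (A.4), the tuples that are not exceptional contribute
$$O\big(n^{k+C_k}e^{n(k\eta-\gamma^2/C)}\big)$$
to $E\Lambda_k$. This and (A.5) tend to zero when $\eta$ is small. ∎
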